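\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\sn}[1]{\|#1\|_{(2k)}}

\title{Peel, Then Reject: A Short Proof for\\ Private and Robust Sparse Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Georgiev and Hopkins showed that the $k$-sparse mean of a spherical Gaussian can be estimated robustly, in polynomial time and under pure differential privacy, from roughly $(k^2+\log(1/\beta))/(\alpha^2\e)$ samples. We give a short proof of their theorem that uses no Sum-of-Squares proofs, log-concave sampling, volume estimates, or sketching.

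Our algorithm picks the $k$ largest coordinates one at a time, each from an explicit list, using a score defined by a single matrix inequality. A rejection step then makes the failure probability exponentially small. The proof covers every sparsity level and removes the logarithmic factors from the error caused by corruptions.
\end{abstract}

\section{Introduction}

An estimator that runs on personal data faces two threats: its output may reveal someone's record, and its input may have been tampered with. \emph{Differential privacy} (DP) \cite{DMNS06} guards against the first, and \emph{robustness} to an $\eta$-fraction of corrupted samples guards against the second.

Georgiev and Hopkins \cite{GH22} linked the two. By a few lines of group privacy, they showed that a private algorithm with a small enough failure probability $\beta$ is also robust. The hard part of their work, which they identify as their main technical contribution, is to construct such an algorithm for \emph{sparse mean estimation}. Here one must recover a $k$-sparse $\mu\in\R^d$ with $\|\mu\|\le R$ from samples of $\cN(\mu,I)$. Their Theorem~1.2 gives, for $k\ge d^{0.4}$, a polynomial-time $\e$-DP algorithm with
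\begin{equation}\label{eq:gh}
\text{error }\ \alpha+O\Big(\sqrt{(\log Rd)^{C}\eta}\Big)
\quad\text{whenever}\quad
n\gg(\log Rd)^{C}\cdot\frac{k^2+\log(1/\beta)+\log\log R}{\alpha^2\e}.
\end{equation}
The essential feature is that $\log(1/\beta)$ is \emph{added} to $k^2$. Simple coordinate-selection algorithms multiply it by a power of $k$. To avoid this, both \cite{GH22} and the recent improvement \cite{CSS26} use Sum-of-Squares (SoS) relaxations and sample from a high-dimensional continuous distribution. We therefore ask:
\begin{center}
\emph{Question: Can the additive bound be reached by selecting one coordinate at a time?}
\end{center}

\subsection{Our Contributions}

We show that it can, and that this gives a short proof of \eqref{eq:gh}.

\begin{theorem}\label{thm:main}
There are universal constants $C,\eta_0>0$ for which the following holds. Let $d\ge2$, $1\le k\le d$, $R\ge3$, $\e\in(0,1]$, $\alpha,\beta\in(0,1)$, and
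\begin{equation}\label{eq:n}
n\ \ge\ C\Big(\frac1{\alpha^2}+\log R\Big)\cdot\frac{k^2\log d+\log(1/\beta)+\log\log R}{\e}.
\end{equation}
Then Algorithm~\ref{alg:main} is $\e$-DP and runs in worst-case polynomial time. If $\mu\in\R^d$ is $k$-sparse, $\|\mu\|\le R$, and the input consists of $n$ $\eta$-corrupted samples from $\cN(\mu,I)$ with $\eta\le\eta_0$, then with probability at least $1-\beta$ the output satisfies
\[
\|\hat\mu-\mu\|\le\alpha+O(\sqrt\eta).
\]
The algorithm is not told $\eta$.
\end{theorem}

\paragraph{Strength of the Statement}
Theorem~\ref{thm:main} implies \eqref{eq:gh} with exponent $2$, and also the version for uncorrupted data in \cite[Theorem~7.1]{GH22}. We have made explicit three ranges that \eqref{eq:gh} leaves implicit. It needs an upper bound on $\e$, or it would allow $n=1$, and a lower bound on $R$, because of the term $\log\log R$. For larger $\e$ or smaller $R$, run our algorithm with $\e=1$ or $R=3$. It also needs an upper bound on $\eta$, since error $\Omega(R)$ is unavoidable at $\eta=1/2$. The argument of \cite{GH22} reaches $\eta=1/\poly\log(d,R)$ (see their Table~1), and ours reaches a constant.

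\paragraph{What Becomes Simpler}
Table~\ref{tab} compares the proofs. Ours has one private primitive, and each of its random choices is among $O(dk)$ explicitly listed options. The accuracy of the score is one application of Cauchy--Schwarz. There is no gradient estimation, distance estimation, halting test, or bucketing. Besides composition of private algorithms, we import only Bernstein's inequality, Gaussian concentration, and the ellipsoid method.

\begin{table}[h]
\centering\small
\caption{\textbf{Ingredients of the polynomial-time proofs.}}\label{tab}
\begin{tabular}{llll}
\toprule
Proof & Score & Private choice from & Handling of sparsity\\
\midrule
\cite{GH22} & SoS program & a convex body in $\R^d$ & volume of a fattened $\ell_1$ ball\\
\cite{CSS26} & SoS program & a space of linear sketches & restricted isometry, decoding\\
Here & one matrix inequality & lists of length $O(dk)$ & keep the $k$ largest entries\\
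\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\emph{Private sparse mean estimation.} The algorithm of \cite{GH22} builds on the SoS exponential mechanism of Hopkins, Kamath, and Majid \cite{HKM22}. From these works we keep the outer loop, which shrinks the error geometrically. Chen, Sridharan, and Steurer \cite[Theorems~1.4 and~10.1]{CSS26} have already removed the condition $k\ge d^{0.4}$. At constant confidence they need only $\tilde O(k^2/\alpha^2+k/(\alpha\e)+k\log R/\e)$ samples, and they tolerate $\eta$ of order $\alpha/\sqrt{\log(1/\alpha)}$. Their privacy cost and their dependence on $\eta$ are better than ours. Their proof combines a robust SoS program, private selection of an $\ell_1$ radius, private sampling of a sketch, and a decoder based on restricted isometry. Our contribution is the shorter route to \eqref{eq:gh}.

\emph{Private selection.} Each step of our search is an exponential mechanism \cite{MT07}. Selecting large coordinates in turn is known as peeling \cite{DSZ18,CWZ21}. Scoring a partial assignment by its best completion is the method that Beimel, Moran, Nissim, and Stemmer \cite{BMNS19} use for center points. Liu and Talwar \cite{LT19} showed that repeating a private algorithm until it passes a private test only doubles the privacy cost. Theorem~\ref{thm:tree} combines these ideas.

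\emph{Scores from robust statistics.} Counting the samples that must be discarded to justify an output is the idea of inverse sensitivity \cite{AD20}, developed for robust estimators in \cite{HKMN23,AUZ23}. It is a standard principle that overlapping datasets with bounded second moments have close means \cite{DK19}. Our entrywise-bounded matrix $E$ is the dual variable of the sparse PCA relaxation of \cite{dEJL07}, which was applied to robust sparse estimation in \cite{BDLS17}. A similar entrywise bound appears in \cite{GH22}.

\section{Preliminaries}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix. Polynomial time means polynomial in $n$, $d$, $\log R$, and the bit length of the input. Real samples are read to the precision required.

\paragraph{Differential Privacy}
Two datasets of size $n$ are \emph{neighbors} if they differ in one sample. An algorithm is \emph{$\e$-DP} if passing to a neighbor changes the probability of any set of outputs by a factor of at most $e^\e$. A real function of the dataset has \emph{sensitivity $1$} if passing to a neighbor changes it by at most $1$. Privacy is preserved by post-processing, and privacy parameters add under adaptive composition \cite{DMNS06}.

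\paragraph{Robustness}
A dataset $X$ consists of \emph{$\eta$-corrupted samples} from a distribution if an adversary obtains it by inspecting i.i.d.\ samples $Y_1,\dots,Y_n$ and replacing at most $\eta n$ of them.

\paragraph{Sparse Vectors}
Let $\sn{x}$ be the maximum of $\langle v,x\rangle$ over unit vectors $v$ with at most $2k$ nonzero entries. This is a norm, and
$\|x\|_\infty\le\sn{x}\le\min\{\|x\|,\sqrt{2k}\,\|x\|_\infty\}$.
The next inequality is standard in compressed sensing.

\begin{lemma}\label{lem:top}
Let $x$ be obtained from $y$ by keeping $k$ entries of largest magnitude and zeroing the rest. If $\mu$ is $k$-sparse, then $\|x-\mu\|\le2\sn{y-\mu}$.
\end{lemma}
\begin{proof}
Let $S$ consist of the kept coordinates and the support of $\mu$. Then $x$ is a nearest $k$-sparse vector to the restriction $y_S$, so $\|x-y_S\|\le\|\mu-y_S\|\le\sn{y-\mu}$. Apply the triangle inequality.
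\end{proof}

\paragraph{Textbook Tools}
\begin{enumerate}
\item[(T1)] \emph{Bernstein's inequality} \cite[Section~2.8]{Ver18}. Let $g,g'$ be independent standard Gaussians, and let $Z$ be $g$, $gg'$, or $g^2-1$. For $t\in(0,1]$, the average of $n$ independent copies of $Z$ exceeds $t$ in magnitude with probability at most $2e^{-cnt^2}$, where $c>0$ is universal.
\item[(T2)] \emph{Gaussian concentration} \cite[Section~1.1]{LT91}. If a standard Gaussian vector lies in a closed set with probability at least $1/2$, then its distance from that set exceeds $t$ with probability at most $\frac12e^{-t^2/2}$.
\item[(T3)] \emph{The ellipsoid method} \cite[Section~4.3]{GLS88}. Suppose a convex Lipschitz function can be evaluated to any precision in polynomial time. Then its minimum over a rational box can be found to within $2^{-b}$ in time polynomial in $b$ and the bit lengths of the box and the Lipschitz constant.
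\end{enumerate}

\section{A Meta-Theorem for Private Tree Search}

We first show how to find a nearly optimal leaf of an exponentially large tree. The depth of the tree does not multiply $\log(1/\beta)$ in the guarantee.

\begin{theorem}[Private Tree Search]\label{thm:tree}
Fix a rooted tree whose leaves all have depth $k$ and whose nodes have at most $N\ge2$ children. Suppose each node $u$ has a score $s_X(u)\in[0,n]$ of sensitivity $1$, and that for every dataset $X$ the score of an internal node is the minimum of its children's scores. For $\e\in(0,1]$ there is an $\e$-DP algorithm that returns a leaf $\ell$ such that, for every $X$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:tree}
s_X(\ell)\le s_X(\rt)+\frac{10}{\e}\big(2k^2\log N+\log(3/\beta)\big).
\end{equation}
It runs in time $\poly(n,k,N,\log(1/\e))$, given subroutines that list children and evaluate scores to polynomially many bits.
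\end{theorem}

\begin{proof}
Put $\lambda=\e/10$ and $\Delta(\ell)=s_X(\ell)-s_X(\rt)\ge0$. Repeat the following trial until a leaf is accepted, and return that leaf.
\begin{enumerate}
\item \emph{Descend.} Walk from the root to a leaf $\ell$, moving from each node to a child $u'$ with probability $\pi(u')\propto\exp(-\lambda s_X(u')/k)$.
\item \emph{Test.} Accept $\ell$ with probability $a(\ell)=\min\{1,N^{2k^2}e^{-\lambda\Delta(\ell)}\}$.
\end{enumerate}
If $q$ is the law of the leaf reached in one descent, then the output has law
\[
p(\ell)=q(\ell)a(\ell)/Z,\qquad Z=\textstyle\sum_\ell q(\ell)a(\ell).
\]

\emph{Privacy.} Passing to a neighbor changes each $\pi(u')$ by a factor of at most $e^{2\lambda/k}$, and so changes $q(\ell)$ by at most $e^{2\lambda}$. It changes $\Delta(\ell)$ by at most $2$, and so changes $a(\ell)$ by a factor of at most $e^{2\lambda}$. Thus $Z$ changes by a factor of at most $e^{4\lambda}$, and $p(\ell)$ by at most $e^{8\lambda}$.

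\emph{Utility.} Some child of a node $u$ has the same score as $u$. Hence every child $u'$ satisfies $\pi(u')\le\exp(-\lambda(s_X(u')-s_X(u))/k)$, and the expected increase of the score in one step is at most
\[
\frac k\lambda\sum_{u'}\pi(u')\log\frac1{\pi(u')}\le\frac k\lambda\log N.
\]
Summing over the $k$ steps gives $\mathbb E_q[\lambda\Delta]\le k^2\log N$. By Markov's inequality, $a(\ell)=1$ with $q$-probability at least $1/2$. So $Z\ge1/2$ on every dataset. A leaf violating \eqref{eq:tree} has $a(\ell)\le\beta/3$, so such leaves have total $p$-mass at most $2\beta/3$.

\emph{Running time.} Stop after at most $b$ trials, returning the last leaf if none was accepted, and use precision $2^{-b}$ for all scores and random choices. Since $Z\ge1/2$, this changes the output law by $O(bkN2^{-b})$ in total variation. Every leaf has $p(\ell)\ge q(\ell)a(\ell)\ge N^{-k}e^{-2\lambda n}$. Therefore some $b=O(n+k\log N+\log(1/\e))$ puts every output probability within a factor $e^{\lambda}$ of $p(\ell)$. This implementation is $10\lambda$-DP, and it violates \eqref{eq:tree} with probability at most $2e^\lambda\beta/3\le\beta$.
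\end{proof}

\section{From Tree Search to Sparse Means: Techniques}

Suppose we know a point $z$ within distance $r$ of $\mu$ and want one within distance $r/2$. To use Theorem~\ref{thm:tree} we need a score and a tree.

\paragraph{The score}
We score a candidate $\theta$ by how many samples must be discarded before the moment matrix of the rest lies below a matrix describing ``mean $\theta$, with bounded second moments about $z$ in sparse directions.'' Discarding a sample can only help this inequality. That gives sensitivity $1$, and it also lets us compare two candidates using the samples that both retain. The comparison shows that all candidates of low score are close in the norm $\sn{\cdot}$. The uncorrupted empirical mean is one of them.

\paragraph{The tree}
By Lemma~\ref{lem:top}, we only need the $k$ largest entries of some low-scoring candidate. The tree reveals these entries in order. The candidates consistent with a node form a box, so the best score among them is the value of a convex program. The other $d-k$ entries are optimized over and never sampled, which is why no volume estimate is needed.

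\section{Sparse Mean Estimation in Polynomial Time}\label{sec:alg}

We state two lemmas, derive Theorem~\ref{thm:main} from them, and prove them in Section~\ref{sec:proofs}. The first contains everything we need about Gaussians.

\begin{definition}
A dataset $Y$ with empirical mean $\bar Y$ is \emph{$\alpha$-regular about $\mu$} if $\sn{\bar Y-\mu}\le\alpha/8$ and
\[
\frac1n\sum_i(Y_i-\mu)(Y_i-\mu)^\top\preceq3I+2E_0
\quad\text{for some symmetric $E_0$ with $\|E_0\|_\infty\le1/k$.}
\]
\end{definition}

\begin{lemma}[Regularity]\label{lem:gauss}
There is a universal $C_0$ such that $n\ge C_0(k^2\log d+\log(1/\beta))/\alpha^2$ independent samples from $\cN(\mu,I)$ are $\alpha$-regular about $\mu$ with probability at least $1-\beta/2$.
\end{lemma}

The second lemma halves the error. Write $\gamma(r)=\big(\frac{r}{96(1+r)}\big)^2$.

\begin{lemma}[Halving the error]\label{lem:halve}
For $z\in\R^d$, $r\ge2\alpha$, and $\e'\in(0,1]$, there is a polynomial-time $\e'$-DP algorithm $\textup{\texttt{Halve}}(X,z,r,\e')$ whose output is always within distance $2r$ of $z$. Suppose further that
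\begin{itemize}
\item $\mu$ is $k$-sparse and $\|z-\mu\|\le r$;
\item $X$ differs in at most $\gamma(r)n/4$ samples from a dataset $Y$ that is $\alpha$-regular about $\mu$;
\item $\e'\gamma(r)n\ge C_1(k^2\log d+\log(1/\beta'))$, where $\beta'\in(0,1)$ and $C_1$ is a universal constant.
\end{itemize}
Then the output is within distance $r/2$ of $\mu$ with probability at least $1-\beta'$.
\end{lemma}

\begin{algorithm}[h]
\caption{Private and robust sparse mean estimation}\label{alg:main}
\begin{algorithmic}[1]
\State $J\gets\lceil\log_2(R/\alpha)\rceil$, \ $z_J\gets0$
\For{$j=J,J-1,\dots,1$}
\State $r_j\gets2^j\alpha$, \ $\beta_j\gets\beta/(4j^2)$, \ $\e_j\gets C_1(k^2\log d+\log(1/\beta_j))/(\gamma(r_j)n)$
\State $z_{j-1}\gets\texttt{Halve}(X,z_j,r_j,\e_j)$
\EndFor
\State \Return $\hat\mu=z_0$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may round $\alpha$ down to a power of two, so that all radii are rational.

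\emph{Privacy and running time.} Let $L=k^2\log d+\log(1/\beta)$. Since $1/\gamma(r_j)=O(1+4^{-j}\alpha^{-2})$,
\[
n\sum_{j=1}^J\e_j=O\Big(\sum_{j=1}^J(1+4^{-j}\alpha^{-2})(L+\log 2j)\Big)=O\big((J+\alpha^{-2})L+J\log2J\big).
\]
We have $J=O(\log R+\alpha^{-2})$ and $J\log2J=O(\log R\log\log R+\alpha^{-2})$. So \eqref{eq:n} gives $\sum_j\e_j\le\e$, and privacy follows by composition. Each of the $J$ calls takes polynomial time.

\emph{Accuracy.} By Lemma~\ref{lem:gauss}, the clean samples are $\alpha$-regular except with probability $\beta/2$. Fix such samples and their corruption $X$. Let $m$ be the largest $j\in\{1,\dots,J\}$ with $\eta>\gamma(r_j)/4$. If there is none, let $m=0$ and $r_0=\alpha$. Initially $\|z_J-\mu\|\le R\le r_J$. Applying Lemma~\ref{lem:halve} in rounds $J,\dots,m+1$ gives $\|z_m-\mu\|\le r_m$, except with probability $\sum_j\beta_j\le\beta/2$.

If $m=0$, the error is at most $\alpha$. Otherwise $r_m/(1+r_m)<192\sqrt\eta$, which is at most $1/2$ if we take $\eta_0=384^{-2}$. Hence $r_m\le384\sqrt\eta$. The remaining rounds move the estimate by at most $\sum_{j=1}^m2r_j\le4r_m$, so the final error is at most $5r_m=O(\sqrt\eta)$.
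\end{proof}

\section{Deferred Proofs from Section~\ref{sec:alg}}\label{sec:proofs}

\subsection{Scoring Candidates}

Fix $z$ and $r$. Put $\sigma=3(1+r)$, and write $\tilde x=(x-z)/\sigma$ for $x\in\R^d$. Define
\[
A_X(w)=\frac1n\sum_{i=1}^nw_i\begin{pmatrix}1\\ \tilde X_i\end{pmatrix}\begin{pmatrix}1\\ \tilde X_i\end{pmatrix}^{\!\top},
\qquad
M(\theta,E)=\begin{pmatrix}1&\tilde\theta^\top\\ \tilde\theta&I+E\end{pmatrix}.
\]
The score of a candidate $\theta\in\R^d$ is
\begin{equation}\label{eq:score}
f_X(\theta)=\min\Big\{\sum_i(1-w_i)+nt\ :\ A_X(w)\preceq M(\theta,E)+tI\Big\},
\end{equation}
where the minimum is over $w\in[0,1]^n$, $t\ge0$, and symmetric $E$ with $\|E\|_\infty\le1/k$. The slack $t$ keeps the program feasible.

\begin{lemma}\label{lem:score}
The following hold for all datasets $X$.
\begin{enumerate}
\item[(a)] For each $\theta$, the score $f_X(\theta)$ has sensitivity $1$.
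\item[(b)] The minimum of $f_X$ over a rational box is attained, and can be computed to within $2^{-b}$ in time polynomial in $b$ and the input length.
\item[(c)] If $f_X(\theta)+f_X(\theta')\le\gamma n$ with $\gamma\le1$, then $\sn{\theta-\theta'}\le4\sigma\sqrt\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lowering a weight preserves the constraint in \eqref{eq:score}. We use this in (a) and (c).

(a) If sample $i$ changes, set $w_i=0$. The solution is then feasible for the new dataset, and its cost has grown by at most $1$.

(b) The best choice of $t$ is $\max\{0,\lambda_{\max}(A_X(w)-M(\theta,E))\}$. The matrix here is affine in $(w,\theta,E)$, so we are minimizing a convex Lipschitz function of $(w,\theta,E)$ over a box. Apply (T3).

(c) Let $(w,t,E)$ and $(w',t',E')$ be optimal for $\theta$ and $\theta'$. Set $\bar w_i=\min\{w_i,w_i'\}$ and $\nu=\frac1n\sum_i\bar w_i\tilde X_i$. Then
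\[
0\preceq M(\theta,E)+tI-A_X(\bar w)=\begin{pmatrix}\delta&(\tilde\theta-\nu)^\top\\ \tilde\theta-\nu&Q\end{pmatrix},
\]
where $\delta=t+\frac1n\sum_i(1-\bar w_i)\le\gamma$ and $Q\preceq(1+t)I+E$. For a $2k$-sparse unit vector $v$, we have $v^\top Ev\le\|v\|_1^2/k\le2$. Since $t\le1$, this gives $v^\top Qv\le4$. Cauchy--Schwarz for the positive semidefinite matrix above now yields
\[
\langle v,\tilde\theta-\nu\rangle^2\le\delta\cdot v^\top Qv\le4\gamma.
\]
Thus $\sn{\tilde\theta-\nu}\le2\sqrt\gamma$. The same argument applies to $\theta'$, with the same $\nu$. The claim follows because $\theta-\theta'=\sigma(\tilde\theta-\tilde\theta')$.
\end{proof}

\subsection{Halving the Error}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
\emph{The tree.} Let $\tau=r/(16k)$ and $\Lambda=\{y\in\tau\mathbb Z^d:\|y-z\|_\infty\le2r\}$. The root is the empty list, and $\Lambda_\rt=\Lambda$. For $1\le h\le k$, a node at depth $h$ is a list $u=((j_1,\xi_1),\dots,(j_h,\xi_h))$, with distinct indices and $|\xi_1|\ge\dots\ge|\xi_h|$, for which the set
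\[
\Lambda_u=\{y\in\Lambda:\ y_{j_i}=\xi_i\text{ for }i\le h,\ \ |y_j|\le|\xi_h|\text{ for all other }j\}
\]
is nonempty. The children of a node are the nodes that extend it by one pair. There are at most $d(64k+1)\le65d^2$ of them, and they can be listed by checking each coordinate separately. For an internal node $u$, the set $\Lambda_u$ is the union of its children's sets: given $y\in\Lambda_u$, append its largest unlisted entry in magnitude.

Each $\Lambda_u$ is a product of sets of consecutive multiples of $\tau$, so $B_u=\Lambda_u+[-\tau/2,\tau/2]^d$ is a box. Define
\[
s_X(u)=\min\Big\{n,\ \min_{\theta\in B_u}f_X(\theta)\Big\}.
\]
The box of an internal node is the union of its children's boxes, so its score is the minimum of theirs. By Lemma~\ref{lem:score}(a,b), the scores have sensitivity $1$ and are efficiently computable.

\emph{The algorithm.} Run the search of Theorem~\ref{thm:tree} with parameter $\e'$ to get a leaf $\ell$. Let $x$ be the vector with the $k$ entries listed in $\ell$ and zeros elsewhere. Output $x$ if $\|x-z\|\le2r$, and output $z$ otherwise. This is $\e'$-DP, runs in polynomial time, and stays within $2r$ of $z$.

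\emph{The root has a low score.} Now assume the three conditions of the lemma, and write $\gamma=\gamma(r)$. Regularity and $\|z-\mu\|\le r$ give
\[
\frac1n\sum_i(Y_i-z)(Y_i-z)^\top\preceq2(3I+2E_0)+2r^2I\preceq\sigma^2I+4E_0.
\]
So $M(\bar Y,4E_0/\sigma^2)-A_Y(\mathbf 1)$ has a positive semidefinite lower-right block, and its first row and column vanish. Hence $f_Y(\bar Y)=0$, and Lemma~\ref{lem:score}(a) gives $f_X(\bar Y)\le\gamma n/4$. Also $\|\bar Y-z\|_\infty\le r+\alpha/8\le2r-\tau$, so $\bar Y\in B_\rt$. Therefore $s_X(\rt)\le\gamma n/4$.

\emph{The leaf is accurate.} For large enough $C_1$, Theorem~\ref{thm:tree} gives $s_X(\ell)\le3\gamma n/4<n$ with probability at least $1-\beta'$. In that event, choose $\theta\in B_\ell$ with $f_X(\theta)\le3\gamma n/4$. By Lemma~\ref{lem:score}(c),
\[
\sn{\theta-\bar Y}\le4\sigma\sqrt\gamma=r/8.
\]
Choose $y\in\Lambda_\ell$ with $\|y-\theta\|_\infty\le\tau/2$, so that $\sn{y-\theta}\le r/16$. The vector $x$ keeps $k$ largest entries of $y$, and $\alpha/8\le r/16$. By Lemma~\ref{lem:top},
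\[
\|x-\mu\|\le2\big(\sn{y-\theta}+\sn{\theta-\bar Y}+\sn{\bar Y-\mu}\big)\le2\Big(\frac r{16}+\frac r8+\frac r{16}\Big)=\frac r2.
\]
In particular $\|x-z\|\le2r$, so the algorithm outputs $x$.
\end{proof}

\subsection{Establishing Regularity}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $G$ be the $n\times d$ standard Gaussian matrix with rows $Y_i-\mu$. Let $\mathcal K$ be the closed set of $n\times d$ matrices $K$ for which every entry of $K^\top K/n-I$ and of $K^\top\mathbf 1/n$ has magnitude at most $\alpha/(32k)$. By (T1) and a union bound over $d^2+d$ entries, $\Pr(G\in\mathcal K)\ge1/2$.

By (T2), except with probability $\frac12e^{-\alpha^2n/512}\le\beta/2$, we can write $G=K+H$ with $K\in\mathcal K$ and $\|H\|_F\le\alpha\sqrt n/16$. Then
\[
\sn{\bar Y-\mu}\le\sqrt{2k}\,\|K^\top\mathbf 1/n\|_\infty+\|H^\top\mathbf 1/n\|\le\frac\alpha{16}+\frac\alpha{16}.
\]
Moreover, $E_0=K^\top K/n-I$ satisfies $\|E_0\|_\infty\le1/k$, and
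\[
\frac1nG^\top G\preceq\frac2nK^\top K+\frac2nH^\top H\preceq2(I+E_0)+I.\qedhere
\]
\end{proof}

\end{document}
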